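\documentclass[12pt,draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newenvironment{pf}[1]{\par\medskip\noindent\textit{Proof for #1:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Error Correction Algorithms For Unknown And Changing Cyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present algorithms for zero-error communication over an unknown linear network that may contain cycles, when an adversary controls $z$ links. The relays are not modified, and no headers or resets are used. The terminals know an upper bound $N$ on the order of the network.
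For a fixed network, one pilot followed by a time-invariant shift-and-add code achieves every positive integer rate vector in which each set of sources stays $2z$ below the rank of its transfer matrix. For a fixed number of sources, the decoding delay and the work per time slot are polynomial in $N$.
We then let the network change arbitrarily at $k$ unknown times. For one source with $m$ outgoing links, and transfer matrices whose rank never falls below $R+2z$, we give a polynomial-time block code over $\F_q$ that delivers $RT-O(m^{10}(k+1)(N+\log_qT)\log T)$ symbols in $T$ slots. For this class of linear systems the rate $R$ cannot be increased, and the loss is optimal up to a factor $O(m^{10}\log T)$ when $1\le k\le\sqrt T/N$.
\end{abstract}

\section{Introduction}
Network coding achieves the min-cut bound for multicast \cite{ACLY}, and linear operations at the relays are enough \cite{LYC,KM}. When the network has cycles and delays, these operations form a convolutional network code. The relays can choose their coefficients at random, without knowing the topology \cite{Ho}. The sinks then face an unknown linear system whose impulse response is usually infinite.

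Lvov and Permuter \cite{LP} showed how to initialize such a system. The sources send basis vectors, and each sink fits a difference equation to the response. Their method needs no headers, tolerates an unknown initial state, and uses only a bound on the number of links. It assumes that all links are reliable and that the network stays fixed afterwards. In a cyclic network both assumptions matter. One wrong symbol can circulate forever, and one changed coefficient can invalidate the fitted equation.

For networks without memory, errors are well understood. An adversary who controls $z$ links reduces a min-cut $h$ to $h-2z$ \cite{YC}. This rate can be approached efficiently without knowing the network \cite{Jaggi}, in particular by subspace and rank-metric codes \cite{KK,SKK}. Dikaliotis \emph{et al.} \cite{Dik} found the capacity region for several sources. These schemes work on separate generations of long packets, on each of which the network acts as a constant matrix. A convolutional network code has no such generations.

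Prasad and Rajan \cite{PR} used convolutional codes to correct errors in unit-delay networks. Their codes are designed for a given network code, and the errors must be separated in time. Wachter-Zeh \emph{et al.} \cite{WSS} and Puchinger \emph{et al.} \cite{Puch} treated unknown networks that vary between generations, but the network itself has no memory. We know of no earlier efficient code that attains the rate $h-2z$ on an unknown network with cycles and delays, even when that network is fixed.

In this paper we give such a code, and we extend it to changing networks. All constructions are deterministic and work over every finite field.
\begin{itemize}
\item \emph{Fixed networks (Theorem \ref{th:fixed}).} The sources send a single pilot. From then on they transmit indefinitely, at any positive integer rates that keep every set of sources $2z$ below the rank of its transfer matrix. The adversary may know the messages and may corrupt $z$ links in every slot, including the pilot. The decoding delay is bounded. The delay and the work per slot are polynomial in the order $N$ for a fixed number of sources.
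\item \emph{Changing networks (Theorem \ref{th:change}).} For one source with $m$ outgoing links, we allow $k$ changes in a block of $T$ slots. A change may replace the topology, the coefficients, the stored symbols and the set of corrupted links. The rank must remain at least $R+2z$. The code has rate $R$, apart from $O(m^{10}(k+1)(N+\log_qT)\log T)$ symbols.
\item \emph{A converse (Theorem \ref{th:converse}).} For the same class of linear systems, the rate is optimal. If $1\le k\le\sqrt T/N$, then $\Omega(k(N+\log_qT))$ symbols must be lost.
\end{itemize}
For comparison, repeating an initialization every $\tau$ slots spends $T/\tau$ pilots and may lose $k$ periods. The best choice of $\tau$ leaves a loss of order $\sqrt{kT}$. Theorem \ref{th:change} replaces the factor $\sqrt{kT}$ by one of order $k\log^2T$.

The decoder never identifies the network, and with an active adversary it could not. It looks for relations between the input and the output that the errors do not disturb. We show that these can be found from one system of linear equations. To follow changes, we let short pieces of the message serve as pilots. The source does not send these pieces. It sends only enough parity checks to repair those that the sink has guessed wrongly.

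Several ingredients come from earlier work. The difference equation and the form of the pilot are those of \cite{LP}. The encoder is a Vandermonde matrix of delays, as used for storage in \cite{SG}. We analyze it as a Gabidulin code \cite{Gab,ALR}, by means of the folded Wronskian \cite{GK}. Successive decoding with nested parameters follows \cite{Dik}. Our informative sets are related to persistency of excitation \cite{Willems}. The correction of fingerprints level by level comes from file synchronization \cite{IMS,CJLW,Hae}. There, the receiver holds exact copies of most pieces of the file. Here it may hold none, since every piece has passed through an unknown filter and has been corrupted. The new steps are the decoder of Theorem \ref{th:core} and the fingerprints of Lemma \ref{lem:finger}, which overcome this difficulty.

Section II defines the model, and Section III states three algorithms. Sections IV, V and VI explain them in turn and state the theorems. Section VII concludes. Examples are given in Appendix A and proofs in Appendix B.

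\section{Notations and Problem Definition}
Symbols belong to a finite field $\F=\F_q$. Sequences are indexed by $\mathbb Z$, and all intervals are intervals of integers. The delay operator is $(D\bb s)[n]=\bb s[n-1]$, so matrices over $\F[D]$ act on sequences of column vectors. The degree of a matrix is the largest degree of an entry. Ranks and linear independence are over $\K=\F(D)$ unless stated otherwise. Running times count operations in $\F$ and on time indices.

The sources are numbered $1,\dots,M$. Source $s$ has $m_s$ inputs to the network, and $m=\sum_sm_s$. Together they send $\bb u[n]\in\F^m$ in slot $n$. We fix one sink, since all sinks run the same algorithms separately. It receives $\bb y[n]\in\F^l$, where
\begin{align}
\bb x[n+1]&=\bb A\bb x[n]+\bb B\bb u[n]+\bb B'\bb e[n],\nonumber\\
\bb y[n]&=\bb C\bb x[n]+\bb E\bb u[n]+\bb E'\bb e[n].\label{eq:state}
\end{align}
The state $\bb x[n]$ has dimension at most $N$, and we take $N\ge\max\{m,l\}$. The error $\bb e[n]\in\F^z$ is arbitrary. The terminals know $N$, $z$, the numbers $m_s$ and the rates, and they share a clock. They do not know the matrices in (\ref{eq:state}) or the initial state.

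A network with at most $N$ unit-delay links and scalar local encoding kernels has this form. The state lists the symbols on the links, and $\bb e$ lists the values added on the corrupted links. Relays with memory are covered by including their memory in the state.

An \emph{epoch} is an interval on which (\ref{eq:state}) holds with fixed matrices. The state at its first slot is arbitrary. A \emph{change} is the start of a new epoch. Thus a link failure, a new coefficient, a move of the adversary and an isolated error on any further link each count as one change.

The next lemma is the difference equation of \cite{LP}, with the errors treated as inputs.

\begin{lemma}\label{lem:diff}
For every epoch there are a nonzero polynomial $p$ and polynomial matrices $\bb G,\bb H$, all of degree at most $N$, such that for every interval $[\alpha,\beta)$ in the epoch
\begin{equation}
p\,\bb y=\bb G\bb u+\bb H\bb e\quad\text{on }[\alpha+N,\beta).\label{eq:diff}
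\end{equation}
The matrix $\bb G/p$ is the transfer matrix from $\bb u$ to $\bb y$, and $\bb H$ has $z$ columns.
\end{lemma}

Write $\bb G=[\bb G_1,\dots,\bb G_M]$ according to the sources. For a set $\mathcal A$ of sources, let $h(\mathcal A)$ be the rank of the columns that belong to $\mathcal A$. If the kernels are chosen at random from a large field, then with high probability $h(\mathcal A)$ is the min-cut between $\mathcal A$ and the sink \cite{KM,Ho}. Our results assume only the stated bounds on these ranks. A code has \emph{zero error} if it is decoded correctly for all messages, errors, initial states and systems that satisfy the bounds.

\begin{example}
Suppose that the adversary is silent during the pilot. The sink then learns $\bb G/p$ correctly, but it learns nothing about $\bb H$. If instead the adversary sends a filtered copy of the pilot, the sink may see a perfectly consistent response of a wrong network. So the pilot alone cannot settle which equations are safe to use.
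\end{example}

\section{The Coding Algorithms}
We use the constants
\begin{equation}
d=2m^2N,\qquad P=5m^3N,\qquad \Delta=10m^6N,\label{eq:const}
\end{equation}
which have not been optimized. Let $t$ be a second indeterminate and put $\bxi(t)=(1,t,\dots,t^{m-1})^T$. For $1\le R\le m$, the encoder is the $m\times R$ matrix
\begin{equation}
\Gam=\left[\bxi(D^P),\bxi(D^{P+1}),\dots,\bxi(D^{P+R-1})\right].\label{eq:gamma}
\end{equation}
A sequence $\bb v[n]\in\F^R$ is sent as $\bb u=\Gam\bb v$. In other words, input $i$ carries the sum of the $R$ streams, with stream $j$ delayed by $i(P+j)$ slots, where $i$ and $j$ start from zero. The degree $g$ of $\Gam$ is at most $6m^4N$.

The first algorithm decodes one interval, given $\bb v$ on a part of it. The other two use it as a subroutine.

\medskip\noindent\textbf{Algorithm 1} Decoding on an interval

\noindent The input is $\bb y$ on $I=[\alpha,\beta)$, and $\bb v$ on a set $S$ with $[\alpha,\alpha+2\Delta)\subseteq S\subseteq I$.
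\begin{enumerate}
\item Consider unknown row vectors
\[
\bb a(t)=\sum_{\nu=0}^{m^2}\bb a_\nu t^\nu,\qquad \bb b(t)=\sum_{\nu=0}^{m^2}\bb b_\nu t^\nu ,
\]
where $\bb a_\nu\in\F[D]^{1\times l}$ and $\bb b_\nu\in\F[D]^{1\times m}$ have degree at most $d$. Find a solution with $\bb b\ne\bb 0$ of the following equations, which are linear over $\F$:
\begin{align}
(\bb a_\nu\bb y-\bb b_\nu\Gam\bb v)[n]&=0&&\text{for all $\nu$, whenever }[n-d-g,n]\subseteq S,\label{eq:E1}\\
\bb b(t)\bxi(D^jt)&=0&&\text{for }-z<j<R,\label{eq:E2}\\
(\bb a(D^{P+i})\bb y)[n]&=0&&\text{for }0\le i<z,\ n\in[\alpha+\Delta,\beta).\label{eq:E3}
\end{align}
Here (\ref{eq:E2}) is an identity in $\F[D,D^{-1},t]$.
\item Choose $R$ indices $\nu$ whose rows $\bb b_\nu$ are linearly independent. Stack these rows into $\hat{\bb B}$, and stack the corresponding rows $\bb a_\nu$ into $\hat{\bb A}$.
\item Solve the recurrence
\begin{equation}
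\det(\hat{\bb B}\Gam)\,\bb v=\adj(\hat{\bb B}\Gam)\hat{\bb A}\,\bb y\label{eq:rec}
\end{equation}
for $\bb v[n]$, in the order $n=\alpha+2\Delta,\dots,\beta-2\Delta-1$. If a step is impossible, output zeros.
\end{enumerate}

\medskip
A \emph{pilot with spacing $\Theta$} for $R$ streams occupies $(R+1)\Theta$ slots. Counting from its first slot, it equals the $j$th basis vector at time $j\Theta$ for $j=1,\dots,R$, and it is zero elsewhere.

The second algorithm handles several sources, with rates $R_1,\dots,R_M$. Put $N_s=(7m^4)^{s-1}N$. Let $\Gam_s$ and $\Delta_s$ be given by (\ref{eq:const}) and (\ref{eq:gamma}), with $N_s$ and $R_s$ in place of $N$ and $R$. Source $s$ uses only the first $m_s$ rows of $\Gam_s$. Accordingly, we pad $\bb G_s$ with zero columns whenever it multiplies $\Gam_s$.

\medskip\noindent\textbf{Algorithm 2} Transmission over a fixed network
\begin{enumerate}
\item The streams of all sources, listed in order, are zero before time $0$. They begin with one common pilot with spacing $2\Delta_M$. After it, $\bb v_s$ carries $R_s$ message symbols in every slot. Source $s$ encodes $\bb v_s$ by $\Gam_s$ to obtain its input $\bb u_s$.
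\item Having received the slots in $[0,\beta)$, the sink decodes the sources in the order $s=M,\dots,1$. For source $s$ it applies Algorithm 1 with the parameters $N_s,R_s$ and the following data:
\begin{itemize}
\item the interval is $[0,\beta-2\sum_{i>s}\Delta_i)$;
\item the set $S$ consists of the pilot slots;
\item the output sequence is $\bb y$, with the decoded inputs $\bb u_{s+1},\dots,\bb u_M$ appended as further coordinates.
\end{itemize}
A source is skipped as long as its interval does not extend past the pilot.
\end{enumerate}

\medskip
The third algorithm is for one source and at most $k$ changes in $[0,T)$. Put $\omega=(m+1)\Delta$. Lemma \ref{lem:finger} below assigns to each interval $I$ of length at least $2\omega$ a \emph{fingerprint}. It consists of $R+2$ subintervals of length $2\omega$, together with the values of $\bb v$ on them.

Let $\mu$ be the least integer with $q^\mu>T$. A fingerprint fits in a \emph{word} of $\sigma$ symbols, where $\sigma$ is the least multiple of $\mu$ that is at least $(R+2)(2\omega R+\mu)$. We view a word as a vector over $\F_{q^\mu}$ and apply Reed--Solomon codes to each coordinate. Set
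\begin{equation}
n_1=1+4k\lceil\log_2T\rceil,\qquad T_0=(n_1+2k)\bigl(2(R+2)\Delta+\sigma\bigr),\qquad L=T-T_0,\label{eq:T0}
\end{equation}
and assume $L\ge2\omega$. Let $J$ be the largest integer with $L/2^J\ge2\omega$. For $0\le j\le J$, the \emph{blocks of level $j$} are the intervals $[\lfloor iL/2^j\rfloor,\lfloor(i+1)L/2^j\rfloor)$ with $0\le i<2^j$.

\medskip\noindent\textbf{Algorithm 3} Transmission over a changing network
\begin{enumerate}
\item The source does the following.
\begin{itemize}
\item Place the $RL$ message symbols in $\bb v$ on $[0,L)$, and compute the fingerprint of every block.
\item List the fingerprint of level $0$. For each level $j\ge1$, append a Reed--Solomon syndrome of $4k$ words for the $2^j$ fingerprints of that level. Pad the list to $n_1$ words.
\item Encode the list into $n_1+2k$ words by a Reed--Solomon code. Fill $\bb v$ on $[L,T)$ with one \emph{frame} for each word. A frame consists of a pilot with spacing $2\Delta$, the word written on the first stream, and $2\Delta$ zero slots.
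\item Send $\bb u=\Gam\bb v$, with $\bb v$ zero before time $0$.
\end{itemize}
\item The sink does the following.
\begin{itemize}
\item Apply Algorithm 1 to each frame, with $S$ equal to its pilot. Correct up to $k$ wrong words to recover the list.
\item For $j=0,\dots,J-1$, apply Algorithm 1 to each block of level $j$, using its fingerprint. Take the last $2\Delta$ slots of the block from the fingerprint. From these estimates compute the fingerprints of level $j+1$, and correct up to $2k$ of them by the syndrome.
\item Read the message from the fingerprints of level $J$.
\end{itemize}
\end{enumerate}

\section{Derivation of Algorithm 1}
The known part of an interval must be rich enough to test a relation. We call $S\subseteq I=[\alpha,\beta)$ \emph{informative} for a sequence $\bb s$ on $I$ if the following holds for every polynomial row $\bphi$ of degree at most $\Delta$:
\begin{equation}
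(\bphi\bb s)[n]=0\text{ whenever }[n-\Delta,n]\subseteq S
\quad\Longrightarrow\quad
\bphi\bb s=0\text{ on }[\alpha+\Delta,\beta).\label{eq:inform}
\end{equation}
A pilot with spacing $2\Delta$ is informative, whatever follows it. Indeed, the values of $\bphi\bb s$ on the pilot include all the coefficients of $\bphi$.

The encoder is chosen because of the next lemma. Its first part is the folded Wronskian criterion \cite{GK}. Its second part says that, for polynomials of low degree, the long delay $D^P$ behaves like an independent variable.

\begin{lemma}\label{lem:wr}
Let $f_1,\dots,f_r\in\F[D][t]$ be linearly independent over $\K$, and let
\[
W(t)=\det\bigl(f_j(D^it)\bigr)_{0\le i<r,\ 1\le j\le r}.
\]
Then $W\ne0$. If $r\le m$, $\deg_tf_j\le m^2$ and $\deg_Df_j\le3m^2N$ for all $j$, then also $W(D^P)\ne0$.
\end{lemma}

Equation (\ref{eq:E1}) says that each pair $(\bb a_\nu,\bb b_\nu)$ is a relation on the known slots. Equation (\ref{eq:E2}) serves two purposes. It forces the rows $\bb b_\nu$ to have large rank, and it cancels the message in $z$ combinations of the relations. The sink can check those combinations on the whole interval, and this is (\ref{eq:E3}). Since the errors have only $z$ degrees of freedom, these $z$ checks turn out to certify every relation separately.

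We allow an additional input $\bb w$, which will represent the other sources. The decoder does not use its values.

\begin{theorem}\label{th:core}
Let $N\ge m$ and $R\ge1$, and suppose that
\begin{equation}
p\,\bb y=\bb G\Gam\bb v+\bb G'\bb w+\bb H\bb e\quad\text{on }[\alpha+N,\beta).\label{eq:gen}
\end{equation}
Here $p\ne0$, and $p,\bb G,\bb G',\bb H$ have degree at most $N$. The three matrices have $m$, $m'$ and $z$ columns, respectively, with $m'+z<m$. Assume that
\begin{equation}
\rank[\bb G,\bb G']\ge\rank\bb G'+R+2z,\label{eq:rankcond}
\end{equation}
and that $S\supseteq[\alpha,\alpha+2\Delta)$ is informative for the joint sequence $(\bb v,\bb w)$ on $I=[\alpha,\beta)$.

Then (\ref{eq:E1})--(\ref{eq:E3}) have a solution with $\bb b\ne\bb0$. For every such solution, Algorithm 1 recovers $\bb v$ on $[\alpha,\beta-2\Delta)$. Its running time is polynomial in $N$, $l$ and $|I|$.
\end{theorem}

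\section{Derivation of Algorithm 2}
When source $s$ is decoded, the sources with larger indices are already known. Those with smaller indices act as interference. Their encoders have degree below $N_s$, so they can be regarded as part of the network. They also take part in the pilot, so each of their streams costs one dimension rather than two. The following lemma lets us verify (\ref{eq:rankcond}).

\begin{lemma}\label{lem:rank}
Let $\bb X$ and $\bb G$ be polynomial matrices of degree at most $N$ with the same number of rows. Suppose that $\rank\bb X\le m$ and that $\bb G$ has $m$ columns. Then
\[
\rank[\bb X,\bb G\Gam]=\min\bigl\{\rank[\bb X,\bb G],\ \rank\bb X+R\bigr\}.
\]
\end{lemma}

\begin{theorem}\label{th:fixed}
Suppose that the network does not change, and that the positive integer rates $R_1,\dots,R_M$ satisfy
\begin{equation}
\sum_{s\in\mathcal A}R_s\le h(\mathcal A)-2z\quad\text{for every nonempty set $\mathcal A$ of sources.}\label{eq:region}
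\end{equation}
Then Algorithm 2 has zero error. Its pilot lasts at most $2(m+1)\Delta_M$ slots, and every message symbol is decoded within $4\Delta_M$ slots, where $\Delta_M=10m^6(7m^4)^{M-1}N$. The memory and the work per slot are polynomial in $\Delta_M$ and do not grow with time.
\end{theorem}

The inequalities (\ref{eq:region}), with min-cuts in place of ranks, describe the capacity region of a known network without delays \cite{Dik}. For integer rates, the theorem attains them despite the cycles and the unknown network, with a loss that is paid only once.

\section{Derivation of Algorithm 3}
After a change, the old pilot is useless. Any informative set inside the new epoch would restart Algorithm 1, provided that the sink knew the message on it. An arbitrary message need not be informative on slots fixed in advance. However, the source can always select a few subintervals that are.

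\begin{lemma}\label{lem:finger}
Let $\bb v$ be any sequence in $\F^R$, where $R\le m$, and let $|I|\ge2\omega$. There is an informative set for $\bb v$ on $I$ that is a union of at most $R+2$ intervals of length $2\omega$, including the first and the last such interval of $I$. It can be found deterministically in polynomial time from the values of $\bb v$ on $I$.
\end{lemma}

The fingerprint of $I$ records these intervals and the values of $\bb v$ on them, with repetitions if there are fewer than $R+2$. Apart from the positions, its size does not depend on $|I|$. By Theorem \ref{th:core}, it determines $\bb v$ from $\bb y$ on every block that lies in one epoch. At each level, at most $k$ blocks fail to do so. The sink can therefore predict all but $2k$ fingerprints of the next level.

\begin{theorem}\label{th:change}
Consider one source, $R\ge1$, and at most $k$ changes in $[0,T)$. Suppose that $\rank\bb G\ge R+2z$ in every epoch, and that $T\ge T_0+2\omega$. Then Algorithm 3 delivers $R(T-T_0)$ symbols with zero error, where
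\begin{equation}
T_0+2\omega=O\bigl(m^9(k+1)(N+\log_qT)\log T\bigr).\label{eq:loss}
\end{equation}
Encoding and decoding take time polynomial in $T$. The terminals need to know $k$, but not the times of the changes.
\end{theorem}

The last theorem applies to all codes, linear or not, regardless of their complexity.

\begin{theorem}\label{th:converse}
Let $R\ge1$, $R+2z\le m\le N$ and $kN\le T$. Suppose that a code of length $T$ has zero error for all systems (\ref{eq:state}) of order at most $N$ with at most $k$ changes and with $\rank\bb G\ge R+2z$ in every epoch. Then it carries at most
\[
RT-\log_q\left[\binom{\lfloor T/N\rfloor}{k}(q^N-1)^k\right]
\]
symbols. If $T\ge256$ and $1\le k\le\sqrt T/N$, this is at most $RT-k\left(N+\frac14\log_qT\right)$.
\end{theorem}

In the latter range, the loss in Theorem \ref{th:change} is thus within a factor $O(m^{10}\log T)$ of the least possible.

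\section{Conclusions}
An unknown cyclic network can be used at the rate $h-2z$, with polynomial complexity and without headers or resets, even if the adversary interferes with the initialization. The sources need only delays and additions. For a single source, changes of the network do not require frequent pilots either, and their cost is linear in their number.

Three questions remain. The factor $\log T$ between Theorems \ref{th:change} and \ref{th:converse} is open, as is the correct dependence on $m$. The delay in Theorem \ref{th:fixed} is exponential in the number of sources. Finally, Algorithm 3 is limited to one source, because an informative set for several sources depends on all their messages.

\appendices
\section{Examples}
\begin{example}
Take $m=l=3$ and $R=z=1$, so that $\Gam=(1,D^P,D^{2P})^T$. Suppose that $\bb y=\bb u+(1,1,0)^Te$. Equation (\ref{eq:E2}) reads $\bb b(t)(1,t,t^2)^T=0$. The choice
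\[
\bb a(t)=\bb b(t)=(t^2,\,-t^2,\,t-1)
\]
solves (\ref{eq:E1})--(\ref{eq:E3}) for every $e$. Its coefficient rows span $(1,-1,0)$ and $(0,0,1)$. These are exactly the combinations of the outputs that do not contain $e$.
\end{example}

\begin{example}
In the same network, let the adversary stay silent until a time $\tau$ long after the pilot. Until then, $\bb a(t)=\bb b(t)=(0,t,-1)$ is also a solution. It contains the relation $y_2=u_2$, which fails at time $\tau$. The left side of (\ref{eq:E3}) equals $e[n-P]$, so this solution is discarded at time $\tau+P$. The decoding delay is longer than $P$, and no wrong symbol has been released by then.
\end{example}

\section{Proofs}
We use two elementary facts.

\emph{Kernels.} If a polynomial matrix has rank $r$ and degree at most $\delta$, its left kernel has a basis of polynomial rows of degree at most $r\delta$. This is Cramer's rule. It also holds for right kernels, and for the degrees in two variables simultaneously.

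\emph{Recurrences.} Let $f\ne0$ have degree at most $\Delta$. The values of $f\bb s$ on $[\alpha+2\Delta,\beta')$ and of $\bb s$ on $[\alpha+\Delta,\alpha+2\Delta)$ determine $\bb s$ on $[\alpha+\Delta,\beta'-\Delta)$. Indeed, let $D^o$ be the lowest power in $f$. The value of $f\bb s$ at time $n+o$ gives $\bb s[n]$ in terms of $\bb s[n-1],\dots,\bb s[n-\Delta]$.

Outside the interval under consideration, $\bb y$, $\bb e$ and the state may be extended arbitrarily.

\begin{pf}{Lemma \ref{lem:diff}}
On $[\alpha+1,\beta)$ we have $(\bb I-D\bb A)\bb x=D(\bb B\bb u+\bb B'\bb e)$. Put $p=\det(\bb I-D\bb A)$, so that $p(0)=1$. Multiplying by the adjugate, which has degree at most $N-1$, gives
\[
p\,\bb x=D\adj(\bb I-D\bb A)(\bb B\bb u+\bb B'\bb e)\quad\text{on }[\alpha+N,\beta).
\]
Apply $p$ to the output equation in (\ref{eq:state}) and substitute.
\end{pf}

\begin{pf}{Lemma \ref{lem:wr}}
An invertible $\K$-linear change of the $f_j$ multiplies $W$ by a nonzero constant. So for the first claim we may assume that the $f_j$ are monic in $t$, with distinct degrees $\delta_j$. The coefficient of $t^{\delta_1+\dots+\delta_r}$ in $W$ is then $\det(D^{i\delta_j})$. This is a Vandermonde determinant with distinct nodes, so it is nonzero.

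For the second claim, use the original $f_j$ and write $W=\sum_iW_i(D)t^i$. Since $N\ge m$,
\[
\deg W_i\le3m^2Nr+m^2r(r-1)/2<P.
\]
The polynomials $W_i(D)D^{Pi}$ therefore have disjoint sets of exponents and cannot cancel.
\end{pf}

\begin{pf}{Theorem \ref{th:core}}
Condition (\ref{eq:rankcond}) implies $R+2z\le m$. For any pair $(\bb a,\bb b)$, define the residuals
\[
r_\nu=\bb a_\nu\bb y-\bb b_\nu\Gam\bb v,\qquad \bb r=(r_0,\dots,r_{m^2})^T .
\]
Suppose that (\ref{eq:E2}) holds. Substituting $t=D^{P+i}$ gives $\bb b(D^{P+i})\Gam=\bb0$ for $0\le i<z$. Hence
\begin{equation}
\sum_\nu D^{(P+i)\nu}r_\nu=\bb a(D^{P+i})\bb y,\qquad0\le i<z.\label{eq:syn}
\end{equation}
We will use the bounds
\begin{equation}
(z+1)(d+N)+g\le\Delta,\qquad m^2(P+z)+d\le\Delta,\qquad R(d+g)\le\Delta,\label{eq:bounds}
\end{equation}
which follow from (\ref{eq:const}) and $N\ge m$. In particular, the equations of Algorithm 1 use only values available to the sink.

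\emph{Step 1: a solution exists.} The left kernel of $[\bb G',\bb H]$ has a basis of degree at most $(m-1)N$. Its image under right multiplication by $\bb G$ has dimension
\[
\rank[\bb G,\bb G',\bb H]-\rank[\bb G',\bb H]\ge R+z.
\]
Choose basis rows $\bb c_1,\dots,\bb c_{R+z}$ for which the rows $\bb c_i\bb G$ are independent. Consider the system
\[
\sum_i\lambda_i(t)\,\bb c_i\bb G\,\bxi(D^jt)=0,\qquad-z<j<R.
\]
It has $R+z\le m$ unknowns and one equation fewer. After each equation is multiplied by a power of $D$, its coefficients are polynomials of degree at most $m-1$ in $t$ and at most $2mN$ in $D$. So there is a nonzero solution with $\deg_t\lambda_i\le m^2$ and $\deg_D\lambda_i\le2m(m-1)N$.

Put $\bb c(t)=\sum_i\lambda_i(t)\bb c_i$, which has degree at most $d-N$ in $D$. Set $\bb a=p\,\bb c$ and $\bb b=\bb c\bb G$. Then $\bb b\ne\bb0$, the degree bounds hold, and so does (\ref{eq:E2}). Every $t$-coefficient of $\bb c$ annihilates $\bb G'$ and $\bb H$. Applying it to (\ref{eq:gen}) shows that $\bb r=\bb0$ on $[\alpha+d,\beta)$. This gives (\ref{eq:E1}). By (\ref{eq:syn}) and (\ref{eq:bounds}) it also gives (\ref{eq:E3}).

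From now on, $(\bb a,\bb b)$ is any solution with $\bb b\ne\bb0$.

\emph{Step 2: the rows $\bb b_\nu$ have rank at least $R+z$.} Let their rank be $\rho\ge1$, and let $\hat{\bb b}_1,\dots,\hat{\bb b}_\rho$ be a basis chosen among them. Write $\bb b(t)=\sum_i\lambda_i(t)\hat{\bb b}_i$ with $\lambda_i\in\K[t]$. The polynomials $f_i(t)=\hat{\bb b}_i\bxi(t)$ are independent over $\K$. By (\ref{eq:E2}),
\[
\sum_i\lambda_i(t)f_i(D^jt)=0
\]
for $R+z-1$ consecutive values of $j$. If $\rho\le R+z-1$, the first $\rho$ of these equations have determinant $W(D^{1-z}t)\ne0$, by Lemma \ref{lem:wr}. This forces $\bb b=\bb0$, a contradiction.

Thus step 2 of the algorithm is possible. Lemma \ref{lem:wr}, applied to the entries of $\hat{\bb B}\bxi(t)$, gives $\det(\hat{\bb B}\Gam)\ne0$.

\emph{Step 3: the residuals have at most $z$ degrees of freedom.} Let $\bb Q$ be the $(m^2+1)\times z$ matrix with rows $\bb a_\nu\bb H$, and let $s\le z$ be its rank. Choose a matrix $\bb K$ of degree at most $z(d+N)$ whose rows are a basis of the left kernel of $\bb Q$. For a row $\boldsymbol\kappa=(\kappa_\nu)$ of $\bb K$, equation (\ref{eq:gen}) gives
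\begin{equation}
p\,\boldsymbol\kappa\bb r=\sum_\nu\kappa_\nu\bigl((\bb a_\nu\bb G-p\,\bb b_\nu)\Gam\bb v+\bb a_\nu\bb G'\bb w\bigr)
\quad\text{on }[\alpha+\Delta,\beta),\label{eq:kappa}
\end{equation}
because $\boldsymbol\kappa\bb Q=\bb0$. By (\ref{eq:bounds}), the right side is a polynomial row of degree at most $\Delta$ applied to $(\bb v,\bb w)$.

Suppose that $[n-\Delta,n]\subseteq S$. The left side of (\ref{eq:kappa}) at time $n$ involves $\bb r[n']$ only for $n-N-z(d+N)\le n'\le n$. All these values vanish by (\ref{eq:E1}) and (\ref{eq:bounds}). Since $S$ is informative, both sides of (\ref{eq:kappa}) vanish throughout. Therefore
\begin{equation}
p\,\bb K\bb r=\bb0\quad\text{on }[\alpha+\Delta,\beta).\label{eq:Kr}
\end{equation}

\emph{Step 4: the residuals vanish.} Let $\bb V=(D^{(P+i)\nu})_{0\le i<s,\ 0\le\nu\le m^2}$. By (\ref{eq:E3}) and (\ref{eq:syn}), $\bb V\bb r=\bb0$ on $[\alpha+\Delta,\beta)$. We claim that the square matrix
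\[
\bb Z=\begin{bmatrix}p\,\bb K\\ \bb V\end{bmatrix}
\]
is nonsingular. The right kernel of $\bb K$ is the column space of $\bb Q$. Let $\bb Q_0$ consist of $s$ independent columns of $\bb Q$, and put $f_j(t)=\sum_\nu(\bb Q_0)_{\nu j}t^\nu$. These polynomials are independent and satisfy the degree bounds of Lemma \ref{lem:wr}. So $\bb V\bb Q_0=(f_j(D^{P+i}))$ is nonsingular, which proves the claim. If $s=0$, the claim is immediate.

The row degrees of $\bb Z$ sum to at most
\[
(m^2+1)\cdot3m^3N+z\cdot6m^5N\le\Delta,
\]
where we used $z\le m/2$. Hence $\det\bb Z$ and $\adj\bb Z$ have degree at most $\Delta$. By (\ref{eq:Kr}), $\bb Z\bb r=\bb0$ on $[\alpha+\Delta,\beta)$. Multiplying by the adjugate gives $(\det\bb Z)\bb r=\bb0$ on $[\alpha+2\Delta,\beta)$. Also $\bb r=\bb0$ on $[\alpha+\Delta,\alpha+2\Delta)$, by (\ref{eq:E1}). The fact on recurrences now yields
\[
\bb r=\bb0\quad\text{on }[\alpha+\Delta,\beta-\Delta).
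\]

\emph{Step 5: recovery.} On this last interval we have $\hat{\bb B}\Gam\bb v=\hat{\bb A}\bb y$. The determinant and the adjugate of $\hat{\bb B}\Gam$ have degree at most $R(d+g)\le\Delta$. So (\ref{eq:rec}) holds on $[\alpha+2\Delta,\beta-\Delta)$. The determinant is nonzero by Step 2, and the initial values are known. The recurrence therefore gives $\bb v$ on $[\alpha,\beta-2\Delta)$.

The linear system has $(m^2+1)(d+1)(l+m)$ unknowns and polynomially many equations. Some vector in any basis of its solution space has $\bb b\ne\bb0$. The remaining work is linear algebra on polynomial matrices of polynomial size and degree.
\end{pf}

\begin{pf}{Lemma \ref{lem:rank}}
The left side is clearly at most the right side. Put
\[
r=\min\{R,\ \rank[\bb X,\bb G]-\rank\bb X\}.
\]
The left kernel of $\bb X$ contains rows $\bb c_1,\dots,\bb c_r$ of degree at most $mN$ for which the $\bb c_i\bb G$ are independent. Apply Lemma \ref{lem:wr} to $f_i(t)=\bb c_i\bb G\bxi(t)$. It shows that the rows $\bb c_i\bb G\Gam$ are independent, even when restricted to their first $r$ coordinates. Thus $\rank[\bb X,\bb G\Gam]\ge\rank\bb X+r$.
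\end{pf}

\begin{pf}{Theorem \ref{th:fixed}}
Note that $\deg(\bb G_i\Gam_i)\le N+6m^4N_i\le N_{i+1}$. Let $\bb G_{\mathcal A}$ consist of the columns of the sources in $\mathcal A$. We claim that for every $j\ge0$ and every nonempty $\mathcal A\subseteq\{j+1,\dots,M\}$,
\begin{equation}
\rank[\bb G_{\mathcal A},\bb G_1\Gam_1,\dots,\bb G_j\Gam_j]\ge2z+\sum_{i\in\mathcal A}R_i+\sum_{i\le j}R_i.\label{eq:ind}
\end{equation}
For $j=0$ this is (\ref{eq:region}). For $j\ge1$, apply Lemma \ref{lem:rank} with the parameters $N_j,R_j$ to $\bb G_j$ and
\[
\bb X=[\bb G_{\mathcal A},\bb G_1\Gam_1,\dots,\bb G_{j-1}\Gam_{j-1}].
\]
The rank of $\bb X$ is at most $m$, since its columns lie in the column space of $\bb G$. The induction hypothesis for $\mathcal A\cup\{j\}$ bounds the first term of the minimum. The hypothesis for $\mathcal A$ bounds the second. This proves (\ref{eq:ind}).

Now consider the stage for source $s$. Let $\bb u_{>s}$ list the later inputs and let $\bb G_{>s}$ list their columns. By Lemma \ref{lem:diff}, from time $N$ onward,
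\[
p\begin{bmatrix}\bb y\\ \bb u_{>s}\end{bmatrix}
=\begin{bmatrix}\bb G_s\\ \bb0\end{bmatrix}\Gam_s\bb v_s
+\sum_{i<s}\begin{bmatrix}\bb G_i\Gam_i\\ \bb0\end{bmatrix}\bb v_i
+\begin{bmatrix}\bb G_{>s}\\ p\,\bb I\end{bmatrix}\bb u_{>s}
+\begin{bmatrix}\bb H\\ \bb0\end{bmatrix}\bb e .
\]
This has the form (\ref{eq:gen}), with $\bb w=(\bb v_1,\dots,\bb v_{s-1},\bb u_{>s})$ and degrees at most $N_s$. By (\ref{eq:region}), $R_i+2z\le m_i$ for all $i$. Hence $m'\le m-m_s<m-z$.

The block $p\,\bb I$ contributes equally to the two ranks in (\ref{eq:rankcond}). Their difference is therefore
\[
\rank[\bb G_s,\bb G_1\Gam_1,\dots,\bb G_{s-1}\Gam_{s-1}]-\rank[\bb G_1\Gam_1,\dots,\bb G_{s-1}\Gam_{s-1}],
\]
which is at least $R_s+2z$ by (\ref{eq:ind}).

Next we check that the pilot is informative. A row of degree at most $\Delta_s$ applied to $(\bb v_s,\bb w)$ equals a row $\bphi'$ of degree less than $2\Delta_M$ applied to $(\bb v_1,\dots,\bb v_M)$. Its values on the pilot, from time $2\Delta_M$ onward, are exactly the coefficients of $\bphi'$. If they vanish, then $\bphi'=\bb0$ and the whole sequence vanishes.

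Theorem \ref{th:core} now recovers $\bb v_s$ before time $\beta-2\sum_{i\ge s}\Delta_i$. This supplies the input required by the next stage. The delay is at most $2\sum_i\Delta_i\le4\Delta_M$. The bound on the pilot follows from $\sum_iR_i\le m$.

Finally, (\ref{eq:E1}) and (\ref{eq:E2}) do not depend on $\beta$, and each new slot adds $z$ equations to (\ref{eq:E3}). The number of unknowns is fixed, so the sink can keep the system in echelon form in bounded memory. In each slot it selects a current solution and uses (\ref{eq:rec}) once per source. That requires only the last $O(\Delta_M)$ received and decoded values.
\end{pf}

\begin{pf}{Lemma \ref{lem:finger}}
For $S\subseteq I=[\alpha,\beta)$, let $\mathcal V(S)$ be the $\F$-space of rows $\bphi$ of degree at most $\Delta$ such that $(\bphi\bb v)[n]=0$ whenever $[n-\Delta,n]\subseteq S$. Its span over $\K$ has dimension at most $R$.

Start with the first and the last $2\omega$ slots of $I$. If $S$ is not informative, some vector $\bphi$ in the reduced echelon basis of $\mathcal V(S)$ has $\bphi\bb v\ne0$ somewhere in $[\alpha+\Delta,\beta)$. Take the first such vector, and let $n$ be the first such time. By the initial choice of $S$,
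\[
\alpha+2\omega\le n<\beta-2\omega+\Delta .
\]
So $S'=S\cup[n-\omega,n+\omega)$ is contained in $I$. We show that the $\K$-span of $\mathcal V(S')$ is smaller than that of $\mathcal V(S)$.

Otherwise $\bphi$ lies in the $\K$-span of at most $R$ independent rows $\boldsymbol\psi_i\in\mathcal V(S')$. By Cramer's rule,
\[
f\bphi=\sum_ic_i\boldsymbol\psi_i,\qquad f\ne0,\quad \deg f\le m\Delta,\quad \deg c_i\le m\Delta .
\]
Each $\boldsymbol\psi_i\bb v$ vanishes on $[n-m\Delta,n+m\Delta]$. Hence $f\bphi\bb v$ vanishes on $[n,n+m\Delta]$. Let $f_oD^o$ be the lowest term of $f$. Since $\bphi\bb v$ vanishes on $[n-m\Delta,n)$,
\[
(f\bphi\bb v)[n+o]=f_o\,(\bphi\bb v)[n]\ne0,
\]
a contradiction.

Thus the procedure stops after at most $R$ additions. Each addition needs only linear algebra over $\F$ on the values of $\bb v$ in $I$.
\end{pf}

\begin{pf}{Theorem \ref{th:change}}
Call an interval \emph{clean} if it lies in one epoch. Among any disjoint intervals, at most $k$ are not clean. On a clean interval, Lemma \ref{lem:diff} gives (\ref{eq:gen}) with $m'=0$. The rank assumption gives (\ref{eq:rankcond}) and $z<m$.

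The pilot of a frame is informative, and the word ends $2\Delta$ slots before the frame does. By Theorem \ref{th:core}, every clean frame yields its word. At most $k$ words are wrong. The code for the list has minimum distance $2k+1$, so the list is recovered. In particular, the fingerprint of level $0$ is correct.

Suppose that all fingerprints of level $j<J$ are correct. By Lemma \ref{lem:finger} and Theorem \ref{th:core}, the sink recovers $\bb v$ on every clean block of that level. A fingerprint depends only on the values in its own block. So the fingerprints of both children of a clean block are computed correctly, and at most $2k$ fingerprints of level $j+1$ are wrong. A Reed--Solomon syndrome with $4k$ checks corrects them. By induction, all fingerprints of level $J$ are correct. These blocks have length at most $4\omega$, so their fingerprints contain all their values.

All the Reed--Solomon codes have length at most $T<q^\mu$, so they exist. If $\mu>1$, then $q^\mu\le T^2$, and the extension field can be constructed by exhaustive search. There are $O(T)$ blocks and frames, and $N\le T$, so the running time is polynomial in $T$. Lastly, $\sigma=O(m^9N+m\log_qT)$. Substituting in (\ref{eq:T0}) gives (\ref{eq:loss}).
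\end{pf}

\begin{pf}{Theorem \ref{th:converse}}
Consider systems whose output is the first $R+2z$ inputs, with two disturbances. Errors are added either to coordinates $R+1,\dots,R+z$ or to coordinates $R+z+1,\dots,R+2z$. In addition, a shift register of length $N$, with no input, empties its contents into the first coordinate. These systems have order $N$ and rank $R+2z$.

Take $\lfloor T/N\rfloor$ disjoint intervals of length $N$ in $[0,T)$. Let $\mathcal B$ be the set of $\F^R$-valued sequences that are nonzero in exactly $k$ of these intervals, vanish outside them, and use only the first coordinate. Then
\[
|\mathcal B|=\binom{\lfloor T/N\rfloor}{k}(q^N-1)^k .
\]
Every member of $\mathcal B$ can be added to the output with at most $k$ changes, by loading the register at the start of each chosen interval.

Let $\pi$ denote restriction to the first $R$ coordinates. Suppose that the inputs $\bb u,\bb u'$ of two distinct messages satisfy $\pi\bb u+\bb s=\pi\bb u'+\bb s'$ with $\bb s,\bb s'\in\mathcal B$. When $\bb u$ is sent, the adversary makes the first group of $z$ coordinates agree with $\bb u'$. When $\bb u'$ is sent, it makes the second group agree with $\bb u$. The two outputs then coincide, which contradicts zero error. So the sets $\pi\bb u+\mathcal B$ are disjoint, and there are at most $q^{RT}/|\mathcal B|$ messages.

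If $1\le k\le\sqrt T/N$, then $|\mathcal B|\ge(q^N\sqrt T/4)^k$. For $T\ge256$ we have $\sqrt T/4\ge T^{1/4}$, which gives the last claim.
\end{pf}

\end{document}
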